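# MINIMAX COST OF ESTIMATING RATIOS OF NORMALIZING CONSTANTS WHEN THE EXTRA DIMENSIONS HAVE BOUNDED DUAL TOTAL CORRELATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** When one posterior has $d$ more parameters than another, the optimal importance, bridge and ratio importance sampling estimators of a Bayes factor require the conditional density of the extra parameters. Chen and Shao (1997) estimate this density by averaging Gibbs transition kernels, but their error analysis does not count the auxiliary simulation. We determine the minimax cost when it is counted. A procedure may take exact posterior and conditional draws, evaluate unnormalized and full conditional densities at chosen points, and make Gibbs updates. Suppose that $d\ge2$, that the conditional densities have dual total correlation at most $D$, where $D\ge1$, and that ideal importance sampling has relative variance at most $V\le1$ per draw. For a relative root mean-square error $\epsilon\le1/200$, the minimax expected number of draws is, up to absolute constants,

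$$\frac{D}{\epsilon^2\log\{1+De^{-D/2}/\max(\epsilon,\sqrt V)\}}.$$

The minimax number of operations of all kinds is $e^D/\epsilon^2$, up to a factor of order $d$. The upper bounds are attained by an unbiased estimator that does not need to know $D$.

*Key words and phrases:* Bayes factor, bridge sampling, dual total correlation, Gibbs sampler, importance sampling, minimax lower bound, U-statistic.

## 1. Introduction

Chen and Shao (1997) studied the Bayes factor between a model with parameter $\theta\in R^k$ and a larger model with parameter $(\theta,\psi)\in R^{k+d}$. The two posteriors are $\pi_1(\theta)=p_1(\theta)/c_1$ and $\pi_2(\theta,\psi)=p_2(\theta,\psi)/c_2$, and the target is $r=c_1/c_2$. Write

$$c(\theta)=\int p_2(\theta,\psi)d\psi,\qquad \pi_{21}(\theta)=\frac{c(\theta)}{c_2},\qquad \pi_2(\psi|\theta)=\frac{p_2(\theta,\psi)}{c(\theta)}.$$

They match the dimensions by multiplying $p_1$ by a weight density for $\psi$, and they prove that the weight $\pi_2(\psi|\theta)$ is optimal for importance, bridge and ratio importance sampling. For importance sampling with this weight and $n$ draws, the relative mean-square error $RE^2(\hat r)=E(\hat r-r)^2/r^2$ equals $V_0/n$, where

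$$V_0=\int\frac{\pi_1^2(\theta)}{\pi_{21}(\theta)}d\theta-1. \tag{1.1}$$

The parameter $\psi$ has disappeared from (1.1), so the extra dimensions appear to be free.

As those authors point out, however, the optimal weight contains the unknown function $c(\theta)$. For $d>1$ they replace it, at each sampled $\theta$, by an average of $m$ Gibbs transition densities (Ritter and Tanner (1992)), and let $m\to\infty$. This takes $nm$ further draws. It is natural to ask what the extra dimensions cost when this work is counted, and which feature of the posterior sets the cost.

We answer in terms of the dual total correlation of Han (1978). With $H$ denoting entropy and $I$ mutual information under $\pi_2(\cdot|\theta)$, it is

$$D(\theta)=\sum_{j=1}^dI(\psi_j;\psi_{>j}\mid\psi_{<j})=H(\psi)-\sum_{j=1}^dH(\psi_j\mid\psi_{-j}). \tag{1.2}$$

The first expression is always defined in $[0,\infty]$, and the second equals it when the entropies are finite (see Austin (2020)). We show that $D(\theta)$ is the mutual information between the input and output of one stationary Gibbs sweep.

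Our main result, Theorem 3.1, concerns all problems with $V_0\le V$ and $D(\theta)\le D$, where $V\le1$, $D\ge1$ and $d\ge2$. It assumes exact draws and a relative error $\epsilon\le1/200$, and it gives the minimax number of draws up to absolute constants. When $\max(\epsilon^2,D^2e^{-D})\le V$, the comparison is as follows.

| Method | Number of draws |
|---|---|
| Importance sampling with $c(\theta)$ known | $V/\epsilon^2$ |
| Kernel importance sampling, whenever $D(\theta)\equiv D$ | at least $(e^D-1)/\epsilon^2$ |
| Minimax procedure | of order $\sqrt V e^{D/2}/\epsilon^2$ |

If evaluations and Gibbs updates are counted as well, the minimax cost is $e^D/\epsilon^2$ up to a factor of order $d$. In the range of the table, one procedure attains both bounds.

The closest earlier results are of three kinds. First, Kong, McCullagh, Meng, Nicolae and Tan (2003) and Tan (2008) pair every Gibbs transition density with every draw, and find that the resulting estimators can converge at rate $n^{-1}$. We borrow this idea. For two-block samplers, Mescheder, Nowozin and Geiger (2016) relate a similar estimator to the mutual information between the blocks. Our guarantee needs no moment condition on the kernel, and our lower bound shows that the rate $n^{-1}$ cannot hold uniformly under a bound on (1.2).

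Second, there are sample size results for a given proposal. Chatterjee and Diaconis (2018) and Block and Shetty (2026) treat draws from the proposal alone. Under a Kullback–Leibler bound $D$, the worst-case cost is then exponential in $D/\epsilon$. Micaletto (2026) gives finite-sample bounds for bridge sampling in terms of overlap. Together with Lemma 2.1 below, those bounds suggest the order $e^D/\epsilon^2$ for ordinary bridge sampling. His lower bound covers estimators that use only density ratios at the draws, whereas ours allow adaptive evaluations anywhere.

Third, the total weight of $J$ discrete items can be estimated from order $\sqrt J/\epsilon$ weighted draws by counting repetitions, and this is optimal (Beretta and Tětek (2024)). Bhattacharya, Mondal and Pradhan (2026) give instance-dependent bounds. Our urn construction develops their hard instances. For densities there are no repetitions, and the Gibbs kernel takes their place, with (1.2) in the role of $\log J$. To our knowledge, neither the rate in Theorem 3.1 nor its dependence on $V$ has appeared before.

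Section 2 analyzes the kernel estimator and introduces a pairwise estimator. Section 3 states the main theorem and proves the lower bounds, and Section 4 gives the algorithm that attains the upper bounds. Section 5 contains two examples and Section 6 concludes.

## 2. Monte Carlo Estimators

Throughout, $0<c_1,c_2<\infty$, $\pi_1$ is absolutely continuous with respect to $\pi_{21}$, and all draws are exact and independent. The letters $a$ and $C$ denote positive absolute constants whose values may change.

Fix $\theta$ with $0<c(\theta)<\infty$, and abbreviate $p_2(\theta,\cdot)$, $c(\theta)$ and $\pi_2(\cdot|\theta)$ to $p$, $c$ and $\pi$. One Gibbs sweep from $x$ has density

$$\kappa(x,y)=\prod_{j=1}^d\pi(y_j\mid y_{<j},x_{>j}),$$

where a conditional density is set to zero on a line of zero or infinite mass. Let $P$ be the law of two independent draws $(x,y)$ from $\pi$. Let $Q$ be the law of a draw $x$ and the result $y$ of one sweep from it. Put

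$$L(x,y)=\frac{\kappa(x,y)}{p(y)},\qquad h(x,y)=cL(x,y).$$

The function $L$ can be computed without knowing $c$.

**Lemma 2.1.** *We have $h=dQ/dP$, $E_P(h|x)=E_P(h|y)=1$, and*

$$E_Q\log h=D(\theta). \tag{2.1}$$

**Proof.** Each update preserves $\pi$, so under $Q$ every point $(y_{\le j},x_{>j})$ has density $\pi$. In particular both marginals of $Q$ equal $\pi$, which gives the first two assertions. Next,

$$\log h=\sum_{j=1}^d\log\frac{\pi(y_j\mid y_{<j},x_{>j})}{\pi(y_j\mid y_{<j})}.$$

The $j$th term is a function of $(y_{\le j},x_{>j})$. Its negative part is integrable and its mean is $I(\psi_j;\psi_{>j}|\psi_{<j})$. Summing proves (2.1). ∎

### Kernel Importance Sampling

Take $(\theta_i,\psi^i)$, $i\le n$, from $\pi_2$, and for each $i$ take $x^{i1},\ldots,x^{im}$ from $\pi_2(\cdot|\theta_i)$. The estimator (4.7) of Chen and Shao (1997) is

$$\hat r_{KIS}=\frac1{nm}\sum_{i=1}^n\sum_{l=1}^mp_1(\theta_i)L(x^{il},\psi^i),$$

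with $L$ formed at $\theta_i$.

**Lemma 2.2.** *Let $u=\pi_1/\pi_{21}$ and $\chi(\theta)=E_Ph^2$. Then $\chi(\theta)\ge e^{D(\theta)}$ and*

$$RE^2(\hat r_{KIS})=\frac{V_0}n+\frac1{nm}E_{\pi_{21}}\big[u^2(\theta)\{\chi(\theta)-1\}\big]. \tag{2.2}$$

**Proof.** Jensen's inequality gives $\chi=E_Qh\ge e^{D(\theta)}$. Also $p_1L=ruh$. Given $(\theta_i,\psi^i)$, the $m$ values of $h$ are independent with mean one. Given $\theta_i$, their average therefore has second moment $1+(\chi-1)/m$, and (2.2) follows. ∎

Since $E_{\pi_{21}}u^2\ge1$, an error $\epsilon$ requires $nm\ge(e^D-1)/\epsilon^2$ whenever $D(\theta)\equiv D$. The cost can be much larger. If $\pi$ is a mixture of uniform laws on the cubes $[l,l+1)^d$, $l\ge1$, with $d\ge2$ and weights proportional to $4^{-l}$, then $D(\theta)<1$ but $\chi(\theta)=\infty$.

### Pairwise Bridge Sampling

For $t>0$, Lemma 2.1 gives

$$q(t):=E_Q\min(1,t/L)=cE_P\min(L,t). \tag{2.3}$$

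This is the bridge identity of Meng and Wong (1996) for $P$ and $Q$. The function $q$ is nondecreasing, $0<q(t)\le\min(1,ct)$, and $q(t)/t$ is nonincreasing.

A *trial at level $t$* draws $x$, makes one sweep to $y$, and succeeds with probability $\min\{1,t/L(x,y)\}$. Its overall success probability is $q(t)$. An *array of size $m$* consists of $2m$ draws $x^1,\ldots,x^m,y^1,\ldots,y^m$ from $\pi$, and yields

$$U(t)=\frac1{m^2}\sum_{i=1}^m\sum_{l=1}^m\min\{L(x^i,y^l),t\}.$$

For real $m\ge1$ define

$$\alpha_m(t)=\frac{ct}{m^2q(t)},\qquad \beta_m(t)=\frac{1-q(t)}{mq(t)},\qquad \phi(m)=\inf_{t>0}\{\alpha_m(t)+\beta_m(t)\}.$$

Then $m\phi(m)$ is nonincreasing, and $\phi(m)\to0$ as $m\to\infty$.

**Lemma 2.3.** *$EU(t)=q(t)/c$, and the relative variance of $U(t)$ is at most $\alpha_m(t)+2\beta_m(t)$.*

**Proof.** Let $f=\min(h,ct)$ and $q=q(t)$. Then $E_Pf=q$ and $E_Pf^2\le ctq$. By Lemma 2.1, $E_P(f|x)$ and $E_P(f|y)$ lie in $[0,1]$, so each has variance at most $q(1-q)$. Two terms of $U(t)$ are independent unless they share an index. Hence $\mathrm{Var}\{cU(t)\}\le ctq/m^2+2q(1-q)/m$. ∎

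## 3. Global Optimal Costs

A procedure chooses operations sequentially, possibly at random, and then reports $\hat r$. There are two kinds of operation.

* A *draw* comes from $\pi_1$, from $\pi_2$, or from $\pi_2(\cdot|\theta)$ at a chosen $\theta$.
* A *local operation* evaluates $p_1$, $p_2$ or a one-coordinate full conditional density of $\pi_2$ at a chosen point, or makes a one-coordinate Gibbs update from a chosen point.

A request to sample from an undefined conditional distribution returns nothing.

For fixed $k$ and $d$, let $\mathcal P(V,D)$ be the class of pairs $(p_1,p_2)$ with $V_0\le V$ and $D(\theta)\le D$ for $\pi_{21}$-almost every $\theta$. A procedure is *accurate* if $RE^2(\hat r)\le\epsilon^2$ throughout this class and its expected number of operations is bounded on the class. That bound may be arbitrarily large. Let $N(\epsilon,V,D)$ be the infimum, over accurate procedures, of the worst-case expected number of draws. Define $T(\epsilon,V,D)$ in the same way, counting all operations.

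For $D\ge1$ and $0<v\le1$ put

$$z=\frac{De^{-D/2}}{\sqrt v},\qquad M(v)=\frac{D}{v\log(1+z)}.$$

Since $z/(1+z)\le\log(1+z)\le z/\sqrt{1+z}$,

$$e^D(1+z)\le vM^2(v)\le e^D(1+z)^2. \tag{3.1}$$

The lower bounds rest on two lemmas. The first is the usual reduction to testing (Tsybakov (2009), Chap. 2).

**Lemma 3.1.** *Let $\epsilon\le1/200$. Suppose that an accurate procedure uses on average at most $N_0$ draws and $T_0$ operations on every problem in $\mathcal P(V,D)$. Halt it if it asks for more than $25N_0$ draws or $25T_0$ operations. Let $\Pi_0,\Pi_1$ be finitely supported priors on the class such that*

$$\Pi_0(r\ge r_0)\ge0.99,\qquad \Pi_1(r\le r_1)\ge0.99,\qquad r_0\ge(1+11\epsilon)r_1.$$

*Then the laws of the halted run under the two priors are at total variation distance at least $0.74$.*

**Proof.** By Markov's inequality, with probability at least $22/25$ the run is not halted and $|\hat r/r-1|<5\epsilon$. Since $(1-5\epsilon)r_0\ge(1+5\epsilon)r_1$, comparing $\hat r$ with $(1+5\epsilon)r_1$ gives a test whose two error probabilities are at most $0.13$. ∎

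By Pinsker's inequality, these two laws cannot be approximated arbitrarily well by laws whose Kullback–Leibler divergence is at most $1/2$.

The second lemma concerns two urns. Given $0<\zeta\le1$, take $M=M(\zeta^2)$ and $z=De^{-D/2}/\zeta$, and set

$$\omega=\frac{20}{\zeta^2M}=\frac{20\log(1+z)}D,\qquad J=\Big\lfloor\frac{e^D(1+z)^3}4\Big\rfloor.$$

Urn 0 holds one heavy ball of weight $\omega J$ and $J$ light balls of weight one. Its total weight is $w_0=(1+\omega)J$. Urn 1 holds $\Delta=\min(J,\lfloor\zeta w_0\rfloor)$ additional light balls. Its total weight is $w_1=(1+\delta)w_0$, where $\delta=\Delta/w_0$.

Balls are drawn with replacement, with probability proportional to weight. The *report* of a draw says whether the ball is heavy, a new light ball, or a particular light ball seen before.

**Lemma 3.2.** (i) *$\zeta/14\le\delta\le\zeta$.* (ii) *A draw from either urn has entropy at most $D$.* (iii) *If at most $M/16$ distinct light balls have been seen, then the laws $P_0,P_1$ of the next report satisfy*

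$$\sum\frac{(P_1-P_0)^2}{\min(P_0,P_1)}\le\frac{41}M. \tag{3.2}$$

**Proof.** Since $(1+z)^3\ge27z/4$, we have $e^D(1+z)^3/4\ge2.7/\zeta$. Hence $\zeta J\ge1$ and $J\ge e^D(1+z)^3/8$. It follows that $\min\{1/(1+\omega),\zeta/2\}\le\delta\le\zeta$. As $\zeta(1+\omega)\le1+20e^{-D/2}<14$, (i) holds.

Either urn has at most $2J$ light balls, whose total probability is at most $2/(2+\omega)$. Its entropy is therefore at most $\log2+2\log(2J)/(2+\omega)$. Since $D\ge1$,

$$\log(2J)\le D-\log2+0.15\,\omega D\le(D-\log2)(1+\omega/2),$$

which proves (ii).

By (3.1), $\zeta^2M^2\le8J$ and $M\le e^{D/2}(1+z)/\zeta\le e^D(1+z)^2\le8J$. Suppose that $s\le M/16\le J/2$ light balls have been seen, and put $x=(\omega J+s)/w_0$. Under $P_0$, the reports other than "new light ball" have total probability $x$. Under $P_1$, each of their probabilities is divided by $1+\delta$. So the sum in (3.2) is at most

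$$\delta^2x+\frac{\delta^2x^2}{1-x}=\delta^2\,\frac{\omega J+s}{J-s}\le\zeta^2\Big(2\omega+\frac M{8J}\Big)\le\frac{41}M.\qquad∎$$

We can now state the main result.

**Theorem 3.1.** *Let $k\ge1$, $d\ge2$, $D\ge1$, $0\le V\le1$ and $0<\epsilon\le1/200$. Put $\eta=\max(\epsilon,\sqrt V)$. Then*

$$\frac{aD}{\epsilon^2\log(1+De^{-D/2}/\eta)}\le N(\epsilon,V,D)\le\frac{CD}{\epsilon^2\log(1+De^{-D/2}/\eta)} \tag{3.3}$$

*and*

$$\frac{ae^D}{\epsilon^2}\le T(\epsilon,V,D)\le\frac{Cde^D}{\epsilon^2}. \tag{3.4}$$

*Each upper bound is attained by an unbiased estimator that does not use $D$. If $\eta\ge De^{-D/2}$, one such estimator attains both.*

**Proof of the lower bounds.** The upper bounds are proved in Section 4. Fix an accurate procedure with bounds $N_0$ and $T_0$, and halt it as in Lemma 3.1. In all our problems $p_1$ is the indicator of $[0,1]^k$, so $r=1/c_2$ and operations on $\pi_1$ carry no information.

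*Step 1: urns as densities.* Cut $[0,1]^k$ into $K$ equal slabs, and give slab $i$ a copy of urn $b_i\in\{0,1\}$. We call $b_i$ the type of the slab. On each $\psi$-axis, assign distinct intervals $[g-1,g)$, $1\le g\le G$, to all balls of all slabs by a uniform random injection. Each ball then owns a unit cube. Let $p_2(\theta,\psi)$ be the weight of a ball when $\theta$ is in its slab and $\psi$ is in its cube, and zero otherwise.

Any one coordinate of $\psi$ identifies the cube. By (1.2), $D(\theta)$ is thus the entropy of the urn, which is at most $D$. If $\bar b$ is the average type, then

$$\frac1r=w_0(1+\delta\bar b),\qquad V_0=\frac{\delta^2\bar b(1-\bar b)}{1+\delta}. \tag{3.5}$$

Consider the *simulated run*, in which local operations are answered as if only the cubes already found by draws existed. Each answer depends only on the values of $p_2$ along an axis-parallel line, and such a line keeps $\psi_1$ or $\psi_2$ fixed. There are at most $B=K(2J+1)$ cubes. Given the types and the past of the simulated run, the cubes not yet found occupy uniformly chosen unused intervals. The line therefore meets one of them with probability at most $B/(G-B)$.

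Hence the real and simulated runs agree except with probability $25T_0B/(G-B)$, which tends to zero as $G\to\infty$. The simulated run can be generated from the slabs visited, the urn reports, and auxiliary randomness independent of the types. It remains to bound the information in the slabs visited and the reports.

*Step 2: the lower bound in (3.3) when $\sqrt V\le1000\epsilon$.* Take $K=1$ and $\zeta=154\epsilon$, and let $\Pi_b$ use urn $b$. Then $V_0=0$ and $\delta\ge11\epsilon$, so Lemma 3.1 applies. If $25N_0\le M/82$, then (3.2) and the chain rule bound the divergence between the simulated runs by $1/2$, which is impossible. Thus $N_0\ge aM(\zeta^2)$. Since $\eta\le7\zeta$, we have

$$\log(1+De^{-D/2}/\zeta)\le7\log(1+De^{-D/2}/\eta),$$

and the required bound follows.

*Step 3: the lower bound in (3.3) when $\sqrt V>1000\epsilon$.* Take $\zeta=\eta=\sqrt V$ and

$$\gamma=17\epsilon/\delta\le238\epsilon/\eta<1/4.$$

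Let the types be independent, equal to one with probability $1/2-\gamma$ under $\Pi_0$ and $1/2+\gamma$ under $\Pi_1$. By (3.5), every realization lies in $\mathcal P(V,D)$. For large $K$, with probability at least $0.99$, we have $\bar b\le(1-\gamma)/2$ under $\Pi_0$ and $\bar b\ge(1+\gamma)/2$ under $\Pi_1$. The corresponding values of $r$ have ratio at least $1+2\delta\gamma/3\ge1+11\epsilon$, so Lemma 3.1 applies.

Put $n=\lfloor25N_0\rfloor$. A draw from $\pi_2$ selects slab $i$ with probability $w_{b_i}/W$, where $W=\sum_iw_{b_i}$, and this links the slabs. In the *ideal run*, such a draw goes instead to a uniformly chosen unvisited slab. The type $b$ of that slab is generated with probability proportional to $w_b$ times its prior probability. A slab first visited by a conditional draw receives its type from the prior.

Fix the auxiliary randomness. Consider a possible record of the ideal run, listing the visited slabs, their types and the reports, and containing $j\le n$ draws from $\pi_2$. Its probability in the simulated run, divided by its probability in the ideal run, is

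$$E(W^{-j}\mid\text{visited types})\prod_{l=1}^j(\bar wK_l).$$

Here $\bar w$ is the prior mean of $w_{b_i}$, and $K_l\ge K-n$ is the number of unvisited slabs at the $l$th such draw. Since $w_1\le2\bar w$, the conditional mean of $W$ is at most $(K+n)\bar w$. By Jensen's inequality the ratio is at least $\{(K-n)/(K+n)\}^n$. The total variation distance between the two runs therefore tends to zero as $K\to\infty$.

In the ideal run, announce the type of a slab as soon as it has received $\lceil M/16\rceil$ draws. This can only increase the divergence between the two hypotheses. There are at most $16n/M$ announcements, and later reports from an announced slab have the same law under both hypotheses. So does the choice of slab.

The types of different slabs are independent given the past. For an unannounced slab, let $\lambda_b$ be the conditional probability of type one under $\Pi_b$. The likelihood and the size-biasing factor are the same under both priors, so the log odds of $\lambda_0$ and $\lambda_1$ differ by

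$$2\log\frac{1+2\gamma}{1-2\gamma}\le16\gamma.$$

The logistic function has derivative at most $1/4$. Consequently $|\lambda_1-\lambda_0|\le4\gamma$, and an announcement contributes at most $(16\gamma)^2/8=32\gamma^2$ to the divergence.

The next report from an unannounced slab has law $\lambda_bP_1+(1-\lambda_b)P_0$. Bounding divergence by chi-square distance and using (3.2), we see that it contributes at most $16\gamma^2\cdot41/M$. The chain rule bounds the total divergence by $1168n\gamma^2/M$.

Letting $G\to\infty$ and then $K\to\infty$ shows that this quantity exceeds $1/2$. Hence $N_0\ge aM/\gamma^2\ge a\eta^2M(\eta^2)/\epsilon^2$, which is the required bound.

*Step 4: the lower bound in (3.4).* Let $s=\lfloor1/(11\epsilon)\rfloor$. By Bertrand's postulate there is a prime $\ell$ with $se^D/2<\ell\le se^D$. Put $s_0=s+1$ and $s_1=s$, both of which are less than $\ell$, and put $\rho_b=s_b/\ell$.

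Under hypothesis $b$, form a bipartite graph in which each side contains $s_{1-b}$ copies of every nonzero vector of $\mathbb F_\ell^\nu$, where $\nu$ is large. Join a left vertex to a right vertex if the inner product of their vectors lies in $\{1,\ldots,s_b\}$. Under both hypotheses, every vertex has degree $g=s(s+1)\ell^{\nu-1}$.

Assign distinct unit intervals on the $\psi_1$-axis to the left vertices, and on the $\psi_2$-axis to the right vertices, by random injections as in Step 1. Let $p_2=1$ when $(\psi_1,\psi_2)$ lies in the square of an edge and all other coordinates, including those of $\theta$, lie in $[0,1]$. Let $p_2=0$ otherwise. Then $V_0=0$ and

$$D(\theta)=\log\frac{\ell^\nu-1}{s_b\ell^{\nu-1}}\le D,\qquad c_2=gs_{1-b}(\ell^\nu-1).$$

The two values of $r$ have ratio $1+1/s\ge1+11\epsilon$, so Lemma 3.1 applies.

As in Step 1, when $G\to\infty$ the chance that the procedure guesses the interval of a vertex not yet returned to it tends to zero. Apart from this event, every operation can be simulated, using the known value $g$, by at most one of the following actions:

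* generate a uniform left vertex and a uniform neighbor of it;
* generate a uniform neighbor of a vertex already generated;
* ask whether two generated vertices are adjacent.

At most $50T_0$ vertices are generated. Each new vector is uniform on a set of at least $\ell^{\nu-1}$ vectors. It therefore lies in the span of the earlier vectors on its side with probability at most $\ell^{50T_0-\nu+1}$.

The inner products of a uniform vector with linearly independent vectors are independent and uniform. Conditioning on one of them leaves the others unchanged, and excluding the zero vector changes the law by $\ell^{-\nu}$. Thus, up to a total variation error that vanishes as $\nu\to\infty$, all generated vertices are distinct and each generated neighbor is adjacent to its parent. All other left–right pairs are adjacent independently with probability $\rho_b$.

Each operation reveals at most one of these independent indicators. Since $\rho_1\le2e^{-D}<0.74$, it contributes divergence at most

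$$\frac{(\rho_0-\rho_1)^2}{\rho_1(1-\rho_1)}=\frac{\rho_1}{s^2(1-\rho_1)}\le\frac{8e^{-D}}{s^2}.$$

Hence $200T_0e^{-D}/s^2>1/2$. As $s\ge1/(22\epsilon)$, we obtain $T_0\ge ae^D/\epsilon^2$. ∎

**Remark 3.1.** If $\eta\ge De^{-D/2}$, the order in (3.3) is $\eta e^{D/2}/\epsilon^2$. For fixed $D$, small $V$ and $\epsilon^2\le V$, it is $D/\{\epsilon^2\log(1/V)\}$. So the ideal error (1.1) decreases linearly with $V$, but the minimax error per draw decreases only logarithmically.

**Remark 3.2.** The case $V=0$ contains the estimation of $1/c$ for a single density on $R^d$, and the problems in Steps 2 and 4 are of this form. The minimax number of draws for that problem is therefore of order $M(\epsilon^2)$. This is $e^{D/2}/\epsilon$ when $\epsilon\ge De^{-D/2}$, and $D/\{\epsilon^2\log(1/\epsilon)\}$ as $\epsilon\to0$.

**Remark 3.3.** The lower bound in (3.4) is not caused by slow mixing. In Step 4, two updates take a right vertex to each right vertex with a nonparallel vector with probability exactly $1/(s_{1-b}\ell^\nu)$. From any point of the support, the Gibbs sampler is thus within $\ell^{1-\nu}$ of stationarity after two sweeps.

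**Remark 3.4.** Step 1 remains valid if a local operation reveals $p_2$ along a whole axis-parallel line. Exact one-dimensional integration therefore does not improve (3.3). We make no such claim for (3.4).

## 4. Implementation Issues

We need an estimator of $1/c(\theta)$ that is exactly unbiased, since a bias would not average out over $\theta$. By (2.3), it suffices to multiply $U(t)$ by an independent unbiased estimator of $1/q(t)$, which inverse sampling provides (Haldane (1945)). The difficulty is to choose $m$ and $t$ without knowing $c$ or $D(\theta)$, and to keep the variance small even when the pilot run is misleading. The following algorithm has one input, $0<v\le1$.

**Algorithm: PBS.** Run the following stage for $m=1,2,4,\ldots$, with fresh draws each time, until a stage is accepted.

**Step 1** Take two arrays of size $m$. For each, compute $\sup\{t>0:vm^2U(t)\ge t\}$, with $\sup\emptyset=0$. Let $\tau$ be the smaller value. Reject the stage if $\tau=0$.

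**Step 2** Run two batches of $m$ trials at level $\tau$, with $S_1$ and $S_2$ successes. Accept the stage if $m-S_b+1\le vmS_b$ for both $b=1,2$.

**Step 3** If the stage is accepted, compute $U(\tau)$ from a new array of size $m$. Run new trials at level $\tau$ until there are $S_1$ successes, and let $Y$ be the number of trials. Return $R=U(\tau)Y/S_1$.

Acceptance implies $S_1\ge1$, so $R$ is well defined.

**Lemma 4.1.** *If $D(\theta)\le D$ and $D\ge1$, then $\phi(M(v))\le6v$.*

**Proof.** Since $-h\log h\le1/e$, Lemma 2.1 gives $E_Q\log_+h\le D_1:=D+1/e$. Put $\xi=1+\log(1+z)$ and $\lambda=D_1+\xi$, and choose $t$ so that $ct=e^\lambda/\lambda$. For $x\ge0$,

$$\min(1,e^{\lambda-x}/\lambda)\ge(\lambda-x)/\lambda.$$

Taking $x=\log_+h$ and averaging under $Q$ gives $q(t)\ge\xi/\lambda$. With $M=M(v)$, (3.1) then yields

$$\alpha_M(t)\le\frac{e^\lambda}{\xi M^2}\le e^{1+1/e}v<4v,\qquad \beta_M(t)\le\frac{D_1}{\xi M}<2v.\qquad∎$$

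**Theorem 4.1.** *For every density $\pi=p/c$ on $R^d$ and every $0<v\le1$, Algorithm PBS stops almost surely, and*

$$ER=1/c,\qquad \mathrm{Var}(cR)\le120v.$$

*If the dual total correlation of $\pi$ is at most $D$, where $D\ge1$, the algorithm uses on average at most $CM(v)$ draws and $CdM^2(v)$ operations.*

**Proof.** We treat termination, variance and cost in turn.

*Termination.* Put $\delta_0=1/200$, and let $m_*$ be the first power of two with $\phi(m_*)<\delta_0v$. We claim that every stage $m\ge m_*$ is accepted with probability at least $7/8$.

Choose $t_0$ with $\alpha_m(t_0)+\beta_m(t_0)<\delta_0v$, and put $q_0=q(t_0)$. By Lemma 2.3, $vm^2U(t_0)/t_0$ has mean at least $1/\delta_0$ and relative variance at most $2\delta_0$. Chebyshev's inequality, applied to both arrays, gives

$$\Pr(\tau<t_0)\le4\delta_0/(1-\delta_0)^2\le5\delta_0.$$

If $\tau\ge t_0$, a batch is at least as likely to pass as one with $S\sim\mathrm{Bin}(m,q_0)$ successes. Such a batch passes if $S\ge mq_0/2$ and $m-S+1\le vm^2q_0/2$. By Chebyshev's inequality, the first condition fails with probability at most $4\beta_m(t_0)\le4\delta_0$. Since $q_0\le ct_0$, we have $1/(m^2q_0)\le\alpha_m(t_0)+\beta_m(t_0)$. By Markov's inequality, the second condition therefore fails with probability at most

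$$\frac2v\Big\{\beta_m(t_0)+\frac1{m^2q_0}\Big\}\le4\delta_0.$$

The total rejection probability is at most $21\delta_0<1/8$. In particular, stage $2^jm_*$ is reached with probability at most $8^{-j}$.

*Mean and variance.* Write $q,\alpha,\beta$ for the values of $q,\alpha_m,\beta_m$ at $\tau$, with $\alpha=0$ if $\tau=0$. Given everything before Step 3, $U(\tau)$ and $Y/S_1$ are independent, with means $q/c$ and $1/q$. So $R$ is conditionally unbiased. The relative variance of $Y/S_1$ is $(1-q)/S_1\le1$. By Lemma 2.3, the conditional variance of $cR$ is at most

$$Z=2\alpha+4\beta+(1-q)/S_1.$$

For a stage of size $m$ run by itself, let $e_m=E(Z;\text{stage accepted})$. Then

$$\mathrm{Var}(cR)\le\sum_m\Pr(\text{stage }m\text{ is reached})\,e_m. \tag{4.1}$$

The ratio $U(t)/t$ is continuous and nonincreasing. Markov's inequality and the independence of the two arrays give $\Pr(\tau\ge t)\le\{v/\alpha_m(t)\}^2$. Since $\alpha_m$ is nondecreasing, for every $w>0$,

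$$\Pr(\alpha\ge w)\le\min(1,v^2/w^2)\le v/w,\qquad E(\alpha;\alpha\ge w)\le2v^2/w,\qquad E\alpha\le2v. \tag{4.2}$$

Now condition on $\tau>0$. Let $A_b$ be the event that batch $b$ passes, and put $F_b=m-S_b$. If $q<1$, the binomial law satisfies

$$E\frac1{F_b+1}\le\frac1{(m+1)(1-q)},\qquad E\frac{S_b}{F_b+1}\le\frac q{1-q}.$$

On $A_b$ we have $1\le vmS_b/(F_b+1)$. It follows that

$$\Pr(A_b|\tau)\le v/\beta,\qquad E\{(1-q)/S_1;A_1\mid\tau\}\le v.$$

Both bounds are trivial if $q=1$. Thus $E(Z;A_1|\tau)\le2\alpha+5v$, and the independence of the batches gives

$$e_m\le E\{(2\alpha+5v)\min(1,v/\beta);\tau>0\}.$$

By (4.2), $e_m\le9v$. Moreover, when $\tau>0$, either $\beta\ge\phi(m)/2$ or $\alpha\ge\phi(m)/2$. By (4.2), each case contributes at most $18v^2/\phi(m)$. Hence

$$e_m\le\min\{9v,\ 36v^2/\phi(m)\}.$$

For $m=2^{-j}m_*$ with $j\ge1$, the monotonicity of $m\phi(m)$ gives $\phi(m)\ge2^{j-1}\delta_0v$. Substituting in (4.1),

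$$\mathrm{Var}(cR)\le v\sum_{j\ge1}\min(9,\ 7200\cdot2^{1-j})+9v\sum_{j\ge0}8^{-j}<120v.$$

*Cost.* In a stage of size $m$, we have $E(Y;\text{accepted})\le E(S_1/q;\tau>0)\le m$. The stage therefore uses on average at most $9m$ draws and $Cdm^2$ operations. Summing over stages, with the factors $8^{-j}$ beyond $m_*$, gives $Cm_*$ draws and $Cdm_*^2$ operations. By Lemma 4.1, $\phi(m)\le6vM(v)/m$ for $m\ge M(v)$. Hence $m_*\le2400M(v)$. ∎

The ratio $r$ is now estimated as follows.

**Algorithm: PIS**

**Step 1** Take $n$ draws from $\pi_2$ and keep the components $\theta_1,\ldots,\theta_n$.

**Step 2** Run Algorithm PBS independently on each $p_2(\theta_i,\cdot)$, obtaining $R_i$. Return $\hat r_{PIS}=n^{-1}\sum_ip_1(\theta_i)R_i$.

**Proof of the upper bounds in Theorem 3.1.** By Theorem 4.1, $\hat r_{PIS}$ is unbiased and

$$RE^2(\hat r_{PIS})\le\frac{V_0+120v(1+V_0)}n. \tag{4.3}$$

Take any $v\in[\eta^2,1]$ and $n=\lceil241v/\epsilon^2\rceil$. Since $V_0\le v\le1$, the right side of (4.3) is at most $\epsilon^2$. The expected number of draws is at most $CvM(v)/\epsilon^2$. By (3.1), the expected number of operations is at most

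$$CdvM^2(v)/\epsilon^2\le Cde^D(1+z)^2/\epsilon^2.$$

The choice $v=\eta^2$ gives the upper bound in (3.3). The choice $v=1$ has $z<1$ and gives the upper bound in (3.4). If $\eta\ge De^{-D/2}$, then $v=\eta^2$ has $z\le1$ and gives both. Neither choice involves $D$. ∎

## 5. Examples

### 5.1. Normal conditional densities

Let $\pi_2(\cdot|\theta)$ be normal with a precision matrix $\Lambda$ that does not depend on $\theta$. By (1.2),

$$D(\theta)=D=\frac12\log\frac{\prod_j\Lambda_{jj}}{\det\Lambda}.$$

Under $Q$ the pair $(x,y)$ is jointly normal. If its canonical correlations are $\rho_i$, then $E_Ph^2=\prod_i(1-\rho_i^2)^{-1}$ and $E_Q\log h=-\frac12\sum_i\log(1-\rho_i^2)$. Lemma 2.1 therefore gives $\chi=e^{2D}$, whatever the order of the sweep.

By Lemma 2.2, kernel importance sampling needs at least $(e^{2D}-1)/\epsilon^2$ draws. If $V_0\le1$ and $D\ge1$, Algorithm PIS needs at most $Ce^{D/2}/\epsilon^2$, so the exponent is divided by at least four. For a stationary first-order autoregression with correlation $\rho$, we have $e^{2D}=(1+\rho^2)^{d-2}/(1-\rho^2)$.

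### 5.2. Ordered normal means

In Section 5.2 of Chen and Shao (1997), $\theta=(\mu_1,\sigma)$ and $\psi=(\mu_2,\ldots,\mu_{d+1})$. Given $\theta$, the components of $\psi$ are independent normal variables conditioned on $\mu_1<\cdots<\mu_{d+1}$. Consider the idealized case in which the corresponding $d$ sample means coincide. Then $\psi$ consists of the order statistics of $d$ independent draws from one truncated normal law.

The quantity (1.2) is unchanged by increasing transformations of the coordinates, so we may take uniform order statistics. Their entropy is $-\log d!$. Each full conditional is uniform on an interval whose length has the $\mathrm{Beta}(2,d-1)$ law, and the mean logarithm of this length is $-\sum_{j=2}^d1/j$. Thus, for every $\theta$,

$$D(\theta)=d\sum_{j=2}^d\frac1j-\log d!=\gamma_Ed-\frac12\log(2\pi d)+\frac12+O(1/d),$$

where $\gamma_E=0.577\ldots$ is Euler's constant. Table 1 lists some values.

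**Table 1.** Dual total correlation for $d$ ordered means

| $d$ | $D$ | $e^D$ | $e^{D/2}$ |
|---|---|---|---|
| 3 | 0.71 | 2.0 | 1.4 |
| 10 | 4.19 | 66 | 8.1 |
| 15 | 6.87 | 967 | 31 |
| 30 | 15.19 | $4.0\times10^6$ | $2.0\times10^3$ |
| 50 | 26.48 | $3.2\times10^{11}$ | $5.6\times10^5$ |

The original example has $d=3$ and $m=1000$, so $m$ is far above $e^D$. At $d=30$, Lemma 2.2 shows that the same $m$ adds more than $3900/n$ to the relative mean-square error.

## 6. Conclusions

We have priced the extra dimensions in terms of the information carried by one Gibbs sweep. For $d\ge2$, $D\ge1$, $V\le1$ and small $\epsilon$, the minimax number of exact draws is determined up to absolute constants, and the total number of operations up to a factor of order $d$. Algorithm PBS also gives, for every density, an unbiased estimate of $1/c$ with a prescribed bound on its relative variance.

The lower bounds are worst-case statements and use irregular densities. Further structure, such as log-concavity, permits polynomial-time methods (Ge, Lee and Lu (2020)). We have not optimized the constants, and we have not treated correlated draws.

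Two quantitative questions remain. One is the factor $d$ in (3.4). The other is the dependence on $V$ when $V>1$. There (4.3) gives an upper bound of order $Ve^{D/2}/\epsilon^2$ draws, while our lower bound is the one for $V=1$.
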